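# HIDDEN VARIABLE TREES WITH THREE OR MORE STATES NEED INEQUALITIES OF EXPONENTIAL DEGREE

Claude

*Autonomous unpublished manuscript*

> We consider the constraints that a tree with hidden interior nodes places on the distribution of its leaves. For binary hidden variables these have a complete description in bounded degree, and for any fixed number of states the equality constraints have bounded degree. We show that the inequality constraints behave differently as soon as the hidden variables have $k\ge3$ states. On every trivalent tree with $n$ leaves, the least degree of a description of the model by polynomial equations and inequalities is $2^{\Theta(n)}$. On every such tree there is a distribution outside the model which satisfies all the equality constraints and all of whose proper marginal and conditional tables fit the model. It is NP-hard to decide whether given moments of order at most five are those of a distribution in the model. For $k=3$ these results hold with binary leaves.

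*AMS subject classifications.* Primary 62R01; secondary 62H22, 14P10, 68Q17.

*Key words and phrases.* Latent tree model, general Markov model, inequality constraints, semialgebraic set, nonnegative rank, model diagnostics.

**1. Introduction.** Trees with hidden interior nodes are used in latent structure analysis, time series and phylogenetics. To judge whether such a model can account for a set of data, one would like to know which distributions of the manifest variables it allows, without searching over the hidden parameters. By the Tarski–Seidenberg theorem the answer can be written in terms of finitely many polynomial equations and inequalities. The question is how complicated these have to be.

Settimi and Smith (2000) took up this question for binary variables. They derived inequalities on low-order moments, proposed them as diagnostics, and named nonbinary models as the next case to study. For binary trees their program has since been completed. The model is described by rank conditions at the edges together with inequalities on margins of three and four variables [Zwiernik and Smith (2011), Allman, Rhodes and Taylor (2014); see also Klaere and Liebscher (2012)].

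For $k$ states, two parts of the answer are known. The equations can be taken of a degree that depends only on $k$ [Allman and Rhodes (2008), Draisma and Kuttler (2014), Corollary 1.4]. Allman, Rhodes and Taylor (2014) describe, again in bounded degree, the distributions that arise from nonsingular parameters. They remove the nonsingularity assumption only for $k=2$. That assumption fails in a situation of evident statistical interest, namely when some hidden variable has been given more states than it needs.

One might expect the remaining cases to require only a longer list of conditions of the same kind. We show that no such list exists. For every $k\geq3$ and every trivalent tree with $n$ leaves, the least degree $D$ of a complete description satisfies
$$2^{n/6}\le D\le 2^{Ck^3n},$$
where $C$ is an absolute constant. We also show that some constraints involve all $n$ manifest variables at once, and that compatibility of low-order moments with the model is NP-hard to decide. The results include the four-state general Markov model for DNA and inhomogeneous hidden Markov chains with three states.

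The closest negative results concern a single hidden variable. Nonnegative matrix rank is NP-hard to compute when the number of hidden states grows [Vavasis (2009)], and it cannot be certified from small submatrices when the manifest alphabets grow [Moitra (2016)]. With one ternary hidden variable, on the other hand, there are descriptions of low degree for two manifest variables [Kubjas, Robeva and Sturmfels (2015)] and for three binary ones [Seigal and Montúfar (2018)]. Mossel and Roch (2006) relate the learning of singular four-state trees from samples to noisy parity, which is a different problem from describing the model.

In our basic constructions no variable has more than three values, and the complexity comes from the tree. An edge of deficient rank leaves some hidden parameters unidentified. Its two ends compete for this freedom, and the competition passes from node to node.

Section 2 reduces everything to three hidden states and sets up a recursive test for membership. Section 3 proves the degree bounds. It also shows that, when binary and ternary hidden nodes alternate, exponential degree can be needed even if sets of lower dimension are ignored. Section 4 gives a constraint that cannot be detected in any proper subtable, and Section 5 treats moment diagnostics.

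**2. Tree models and realizable families.**

2.1. *Models and their descriptions.* Throughout, $\mathcal T$ is a tree with $n\ge3$ leaves in which every other node has three neighbors. The leaves carry the manifest variables $X_0,\dots,X_{n-1}$. The other nodes carry hidden variables with $k\ge3$ states. Each manifest variable takes $d$ values, where $d=k-1$ or $d=k$. The case $d=k$ is the general Markov model of phylogenetics. Binary variables take the values $-1$ and $1$, with indicator functions $e_-$ and $e_+$.

A *table* is a real function of the manifest variables. The model $\mathcal M_k(\mathcal T)$ is the cone of tables
$$p(x)=\sum_h\ \prod_{\text{edges }uv}\psi_{uv}(y_u,y_v),\qquad y=(x,h),\tag{2.1}$$
where $h$ runs over the hidden configurations and the matrices $\psi_{uv}$ are nonnegative. Its members of total mass one are exactly the manifest margins of the directed tree model, for any choice of root.

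DEFINITION 2.1. A *description of degree $D$* of a set of tables is a finite Boolean combination of conditions $f(p)=0$ and $f(p)>0$ that holds exactly on that set, where each $f$ is a homogeneous real polynomial of degree at most $D$. We write $\deg\mathcal M$ for the least degree of a description of $\mathcal M$.

The number of conditions is not restricted. A description of the probability distributions in the model gives one of the cone, after homogenizing by the total mass and adding linear conditions. Noncentral moments are linear in $p$, while central moments and cumulants of distinct variables have degree at most $n$ in $p$. An exponential lower bound therefore holds in any of these coordinates.

Among the $d$ manifest values, label two as $-1$ and $1$ and call $k-3$ of the others *extra letters*. For a table $p$ on binary variables, let $p^+$ be the table that equals $p$ on binary configurations, equals one at $(a,\dots,a)$ for each extra letter $a$, and vanishes elsewhere.

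LEMMA 2.1. *We have $p^+\in\mathcal M_k(\mathcal T)$ if and only if $p\in\mathcal M_3(\mathcal T)$.*

PROOF. Given a representation of $p$, add one hidden state for each extra letter and use block diagonal edge matrices.

Conversely, take a representation of $p^+$ and fix a state of a hidden node. The manifest configurations that have positive weight together with this state form a product of three sets, one for each branch at the node. They are therefore all binary, or all equal to one $(a,\dots,a)$, since otherwise a mixed configuration would have positive weight. Each extra letter thus uses up a state, and at most three states occur with binary configurations. Deleting the other states and the nonbinary manifest values gives a representation of $p$. □

In the constructions below we may therefore take $k=3$ and binary manifest variables.

2.2. *Realizable families.* Root $\mathcal T$ at the leaf $X_0$ and let $o$ be its neighbor. Every hidden node $v$ has two children $v_1,v_2$, and is called a *cherry* if both are leaves. Let $Y_v$ be the set of manifest variables at or below $v$. A *function at $v$* is a real function of $Y_v$. For functions $L$ at $v_1$ and $R$ at $v_2$ we write $LR$ for $L\otimes R$. The *slices at $v_1$* of a function at $v$ are obtained by fixing the values of $Y_{v_2}$.

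DEFINITION 2.2. At a leaf, every finite family of nonnegative functions is *realizable*. At a hidden node $v$, a finite family $(S_i)$ is realizable if
$$S_i=\sum_{h=1}^r c_{ih}L_hR_h,\qquad r\le3,\quad c_{ih}\ge0,\tag{2.2}$$
where $(L_h)$ is realizable at $v_1$ and $(R_h)$ is realizable at $v_2$. A representation with $r$ as small as possible is *reduced*.

Summing (2.1) from the leaves upward shows that $p\in\mathcal M_3(\mathcal T)$ if and only if the pair $p(-1,\cdot),p(1,\cdot)$ is realizable at $o$. Any finite family of nonnegative combinations of a realizable family is realizable. In particular, the slices of the $S_i$ at $v_1$ may be adjoined to $(L_h)$.

LEMMA 2.2. *Let $U_1,U_2$ be linear spaces of functions at $v_1,v_2$. If a realizable family lies in $U_1\otimes U_2$, then in any reduced representation $L_h\in U_1$ and $R_h\in U_2$ for all $h$.*

PROOF. The arrays $c_{\cdot h}\otimes R_h$ are nonzero and nonnegative. A linear dependence among them must have coefficients of both signs. As $r\le3$, it would express one array, say the last, as a combination of the others with coefficients $\gamma_h\ge0$. Replacing $L_h$ by $L_h+\gamma_hL_r$ would then remove a term from (2.2).

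The arrays are therefore independent. Hence each $L_h$ is a linear combination of slices of the $S_i$, and lies in $U_1$. The argument for $R_h$ is the same. □

The next lemma is a form of the known fact that a pure three-way interaction needs four latent classes [cf. Seigal and Montúfar (2018)].

LEMMA 2.3. *For $i=1,2$ let $A_i,B_i$ be linearly independent functions at $v_i$.*

(i) *Let $\delta>0$. In a reduced representation of the pair $A_1A_2\pm\delta B_1B_2$, some $L_h$ has a nonpositive $A_1$-coordinate or some $R_h$ has a nonpositive $A_2$-coordinate.*

(ii) *Suppose $v$ is a cherry, each $A_i$ is positive and each $B_i$ takes both signs. Then the $B_1B_2$-coordinate does not take both signs on any realizable family in $\operatorname{span}(A_1A_2,B_1B_2)$.*

PROOF. (i) If all these coordinates are positive, we can rescale so that
$$L_h=A_1+a_hB_1,\qquad R_h=A_2+b_hB_2,\qquad c_{\pm,h}=\pi_h(1\pm w_h),$$
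with $\pi_h>0$. Comparing coefficients shows that the vectors $1,a,b,w\in\mathbb R^r$ are pairwise orthogonal for the weights $\pi_h$, and that $\sum_h\pi_ha_hb_hw_h=\delta$. All four vectors are then nonzero, which is impossible for $r\le3$.

(ii) Two members with coordinates of opposite signs generate a plane cone with $A_1A_2$ in its interior. The pair in (i) would then be realizable for small $\delta$. But every nonzero nonnegative function at the leaf $v_i$ has a positive $A_i$-coordinate. □

2.3. *Measures on three points.* One ternary node can express that three moment sequences come from measures on a common set of three points. This is a version of the nested triangle picture of nonnegative factorizations [Mond, Smith and van Straten (2003)], with the outer triangle inscribed in a conic.

Let $v$ have as children a hidden node $u$ and a leaf. Let $E_1,E_2,E_3$ be linearly independent functions at $u$ with the following property.

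(E) The family $(E_1,E_2,E_3)$ is realizable, and every realizable family with the same span consists of nonnegative combinations of the $E_i$.

Let $\mu_1,\mu_2,\mu_3$ be linearly independent linear functionals on the polynomials of degree at most two in a variable $z$. We record each by its values on $(1,z,z^2)$. Fix an interval $I=[z_-,z_+]$ with $z_-<z_+$, and put $m_-(z)=z_+-z$ and $m_+(z)=z-z_-$. For an affine function $\ell(z)$ define a function at $v$ by
$$O_\ell=\sum_{i=1}^3E_i\,\bigl[\mu_i(\ell m_-)e_-+\mu_i(\ell m_+)e_+\bigr].\tag{2.3}$$
The map $\ell\mapsto O_\ell$ is linear and injective.

LEMMA 2.4. *Let $\mathcal L$ be a finite set of affine functions that contains $1$ and a nonconstant function. Then $(O_\ell)_{\ell\in\mathcal L}$ is realizable if and only if there are three points of $I$ at which every $\ell\in\mathcal L$ is nonnegative and on which every $\mu_i$ is represented by a nonnegative measure.*

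PROOF. Suppose $\mu_i(q)=\sum_h\omega_{ih}q(z_h)$ with $\omega_{ih}\geq0$ for three such points. Then (2.2) holds with
$$c_{\ell h}=\ell(z_h),\qquad L_h=\sum_i\omega_{ih}E_i,\qquad R_h=m_-(z_h)e_-+m_+(z_h)e_+ .$$

Conversely, take a reduced representation. The products $\ell m_\pm$ span the quadratic polynomials, so the slices at $u$ span the same space as the $E_i$. Thus $r=3$ and the $L_h$ form a basis of this space. By (E), $L_h=\sum_i\omega_{ih}E_i$ with $\omega_{ih}\ge0$.

Define functionals $\nu_h$ by $\sum_i\mu_i(q)E_i=\sum_h\nu_h(q)L_h$, so that $\mu_i=\sum_h\omega_{ih}\nu_h$. After positive rescaling, each $R_h$ has the form displayed above for some $z_h\in I$. Comparing (2.2) with (2.3) gives
$$\nu_h(\ell m)=c_{\ell h}\,m(z_h)\qquad\text{for all }\ell\in\mathcal L\text{ and all affine }m.$$
Applying this to $\ell\cdot1$ and to $1\cdot\ell$ gives $c_{\ell h}=c_{1h}\ell(z_h)$. The column $c_{\cdot h}$ is nonzero, so $c_{1h}>0$ and $\ell(z_h)\ge0$. Finally $\nu_h(q)=c_{1h}q(z_h)$ for every quadratic $q$, as required. □

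**3. The degree of the inequality constraints.**

3.1. *Thresholds.* We build tables for which membership in the model amounts to evaluating a formula along the tree.

DEFINITION 3.1. A linearly independent pair $(G,F)$ of functions at $v$ has *threshold* $\lambda$ if

(a) the pair $G,\ F+\lambda G$ is realizable, and

(b) the functional $\varphi(\alpha G+\beta F)=\alpha-\lambda\beta$ is nonnegative on every realizable family in $\operatorname{span}(G,F)$ that contains $G$.

The pair is *pinned* if there is a configuration at which $G=0$ and $F>0$.

At a leaf, $(e_-,e_+)$ has threshold zero. If $(G,F)$ has threshold $\lambda$ at $o$, then the table given by
$$p(-1,\cdot)=G,\qquad p(1,\cdot)=F+tG\tag{3.1}$$
belongs to $\mathcal M_3(\mathcal T)$ if and only if $t\ge\lambda$.

LEMMA 3.1. *Let $s>0$.*

(i) *At a cherry, the pair $G=e_-e_++e_+e_-$, $F=e_-e_-+s\,e_+e_+$ has threshold $\sqrt s$.*

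(ii) *If $(G_i,F_i)$ has threshold $\lambda_i$ at $v_i$, then $G=G_1G_2$, $F=F_1G_2+sG_1F_2$ has threshold $\lambda_1+s\lambda_2$ at $v$. This pair is pinned if one child is a leaf carrying $(e_-,e_+)$.*

PROOF. (i) Put $\lambda=\sqrt s$, $A=e_-+\lambda e_+$ and $B=e_--\lambda e_+$. Then $F+\lambda G=AA$ and $F-\lambda G=BB$. The three products $e_-e_+$, $e_+e_-$ and $AA$ give (a). The functional $\varphi$ is a multiple of the $BB$-coordinate and $\varphi(G)=1$, so (b) follows from Lemma 2.3(ii).

(ii) The products $G_1G_2$, $(F_1+\lambda_1G_1)G_2$ and $G_1(F_2+\lambda_2G_2)$ give (a). For (b), take a reduced representation of a family containing $G$. By Lemma 2.2, $L_h\in\operatorname{span}(G_1,F_1)$. Some slice of $G$ is a positive multiple of $G_1$, so $G_1$ may be adjoined to $(L_h)$. Hence $\varphi_1(L_h)\ge0$, and likewise $\varphi_2(R_h)\ge0$. Since $\varphi$ is the restriction of $\varphi_1\otimes\varphi_2$, (b) follows.

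For the last assertion, give the leaf the value $1$ and choose a configuration where the other $G_i$ is positive. □

EXAMPLE (A sum of square roots). Suppose the leaves other than $X_0$ form $m$ cherries. Use (i) with parameters $s_1,\dots,s_m$, and (ii) with $s=1$ at all other hidden nodes. The table (3.1) is as follows. If all $m$ pairs of leaves are discordant, the entry is $1$ for $x_0=-1$ and $t$ for $x_0=1$. If $x_0=1$ and pair $j$ is the only concordant pair, the entry is $1$ or $s_j$ according as the common value is $-1$ or $1$. All other entries vanish. This table has a representation with three hidden states if and only if
$$t\ge\sqrt{s_1}+\dots+\sqrt{s_m}.$$

A tree such as a hidden Markov chain has few cherries. For such trees we need to extract a square root along a path.

LEMMA 3.2. *Let $v$ have as children $u$ and a leaf, and let $u$ have as children $v_0$ and a leaf. There is a construction of a pair $(G,F)$ at $v$, polynomial in a pair $(G_0,F_0)$ at $v_0$ and a number $s$, with the following property. If $(G_0,F_0)$ is pinned with threshold $\lambda_0$, and*
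$$s=\lambda_0+\rho(\lambda),\qquad\rho(\lambda)=\frac{\lambda-2}{\lambda^2-2\lambda+2},\qquad4<\lambda<6,\tag{3.2}$$
*then $(G,F)$ has threshold $\lambda$.*

The proof, which uses Lemma 2.4, is given in the Appendix.

3.2. *The degree of a complete description.*

THEOREM 3.3. *There is an absolute constant $C$ such that, for every $k\ge3$ and every trivalent tree $\mathcal T$ with $n$ leaves,*
$$2^{n/6}\le\deg\mathcal M_k(\mathcal T)\le2^{Ck^3n}.$$

PROOF. The upper bound is proved in the Appendix. For the lower bound, let the rooted tree have $c\ge1$ cherries. It then has $c-1$ hidden nodes with no leaf child and $n-1-2c$ with exactly one. The latter form at most $2c-1$ maximal paths. Cut each path into disjoint triples of consecutive nodes, leaving at most two nodes over. The total number $m$ of cherries and triples satisfies
$$m\ge c+\max\Bigl\{0,\frac{n+1-6c}{3}\Bigr\}\ge\frac n6.$$

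Put $(e_-,e_+)$ at every leaf other than $X_0$. Apply Lemma 3.1(i) at each cherry, Lemma 3.2 at the upper two nodes of each triple, and Lemma 3.1(ii) at every other hidden node. The lowest node of a triple has a leaf child, so it supplies the pinned pair needed in Lemma 3.2. Each application has its own parameter $s_v$, and we write $\mathbf s$ for the vector of these. Equation (3.1) gives a table $p(\mathbf s,t)$ that is polynomial in $\mathbf s$ and affine in $t$.

We now change coordinates. Let $\theta$ consist of the thresholds $\lambda_v$ at the cherries and at the top nodes of the triples, together with the parameters $s_v$ of Lemma 3.1(ii). The relations
$$s_v=\lambda_v^2,\qquad s_v=\lambda_{v_0}+\rho(\lambda_v),\qquad\lambda_v=\lambda_{v_1}+s_v\lambda_{v_2},\tag{3.3}$$
for the three kinds of application, make $\mathbf s$ and $\lambda_o$ rational functions of $\theta$. By the preceding lemmas and Lemma 2.1, for all $\theta$ in a nonempty open real box,
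$$p(\mathbf s(\theta),t)^+\in\mathcal M_k(\mathcal T)\quad\Longleftrightarrow\quad t\ge\lambda_o(\theta).\tag{3.4}$$

We claim that, for a dense set of complex $\mathbf s$, the system (3.3) has $2^m$ solutions $\theta$ with distinct values of $\lambda_o$. Choose the $s_v$ from the leaves upward. At each step only finitely many values have to be avoided:

1. At a cherry, $s_v\neq0$ gives two values of $\lambda_v$.
2. At a triple, $\rho$ has degree two. For all but finitely many $s_v$, each of the finitely many values of $\lambda_{v_0}$ gives two distinct values of $\lambda_v$. Different values of $\lambda_{v_0}$ give different values of $\rho(\lambda_v)$, and hence of $\lambda_v$.
3. At any other node, the numbers $\lambda_{v_1}+s_v\lambda_{v_2}$ are distinct for all but finitely many $s_v$.

This proves the claim.

Suppose the model has a description of degree less than $2^m$. For each polynomial $f$ in it, put $\tilde f(\mathbf s,t)=f(p(\mathbf s,t)^+)$. This has degree less than $2^m$ in $t$.

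If $\tilde f\not\equiv0$, then the rational function $\tilde f(\mathbf s(\theta),\lambda_o(\theta))$ is not identically zero. Otherwise, choose $\mathbf s$ as in the claim with $\tilde f(\mathbf s,\cdot)\not\equiv0$. This polynomial in $t$ would have $2^m$ distinct roots.

Hence there is a point $\theta$ of the box for which every nonzero $\tilde f$ is nonzero at $(\mathbf s(\theta),\lambda_o(\theta))$. No polynomial in the description then changes sign as $t$ passes through $\lambda_o(\theta)$. This contradicts (3.4). □

3.3. *Constraints that cannot be confined to a small set.* The tables just used have deficient rank across many edges, so they lie in a lower-dimensional part of the model. The description of Allman, Rhodes and Taylor (2014) shows that this is unavoidable in the general Markov model. When the numbers of hidden states vary, however, high degree is needed even at generic, strictly positive distributions.

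Let $\mathcal M^*(\mathcal T)$ be the model with binary manifest variables, ternary variables at the hidden nodes of $\mathcal T$, and an additional binary hidden variable inserted in each edge that joins two hidden nodes. Let $V$ be its Zariski closure, that is, the set of tables satisfying all its equality constraints.

THEOREM 3.4. *Suppose the rooted tree has $c$ cherries, and let $\mathcal S$ be any set with a description of degree less than $2^c$. Then the strictly positive tables in $V$ that belong to exactly one of $\mathcal S$ and $\mathcal M^*(\mathcal T)$ form a set of the full dimension $\dim V$.*

The proof is in the Appendix. Note that $c$ can be as large as $(n-1)/2$.

**4. A constraint on all the manifest variables.** Settimi and Smith (2000) suggest checking the model on triples of manifest variables. One could also check larger subsets, and condition on the omitted variables as well as sum over them.

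A *proper subtable* is obtained by removing at least one manifest variable, each removed variable being either summed out or fixed at a value. A table on a subset of the manifest variables *fits* if it is the margin of a member of $\mathcal M_k(\mathcal T)$. Subtables of a table that fits also fit, since the indicator of a value can be absorbed into an edge matrix in (2.1).

THEOREM 4.1. *For every $k\ge3$ and every trivalent tree $\mathcal T$ there is a distribution that satisfies all equality constraints of $\mathcal M_k(\mathcal T)$, all of whose proper subtables fit, and which is not in $\mathcal M_k(\mathcal T)$. For $k=3$ and binary manifest variables it can be taken strictly positive.*

PROOF. First let $k=3$ and $d=2$. Put $\varepsilon=1/3$ and $\eta=\varepsilon^3$, and let $v(i)$ be the neighbor of $X_i$. With one index $z_v\in\{0,1\}$ for each hidden node, define
$$p(x)=\sum_z\ \prod_v\eta^{z_v}\prod_{\text{hidden edges }uv}(-1)^{z_uz_v}\prod_ix_i^{z_{v(i)}},\tag{4.1}$$
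where a hidden edge is one that joins two hidden nodes. This has the form (2.1) with real edge matrices. A polynomial identity that holds for all nonnegative edge matrices holds for all real ones, so $p$ satisfies the equality constraints.

*The subtables fit.* Let $f_0,f_1$ be the standard basis of $\mathbb R^2$. In (4.1) each hidden node carries the tensor $f_0^{\otimes3}+\eta f_1^{\otimes3}$, and each hidden edge carries the bilinear form with matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.

Fix or sum out one variable $X_j$. Up to a positive factor, the node $v(j)$ then carries on its other two edges the tensor
$$f_0\otimes f_0+\eta'f_1\otimes f_1=\tfrac12\sum_\pm(f_0\pm\varepsilon f_1)\otimes\bigl(f_0\pm(\eta'/\varepsilon)f_1\bigr),\qquad|\eta'|\le\eta.$$
At every other hidden node write
$$f_0^{\otimes3}+\eta f_1^{\otimes3}=(f_0-\varepsilon f_1)\otimes f_0\otimes f_0+\frac\varepsilon2\sum_\pm f_1\otimes(f_0\pm\varepsilon f_1)\otimes(f_0\pm\varepsilon f_1),$$
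with the first factor on the edge that leads toward $v(j)$. Take the terms of these sums as new hidden states, so that each node has at most three.

On a hidden edge, the end nearer to $v(j)$ carries a vector $f_0+\tau f_1$ with $|\tau|\le\varepsilon$. The other end carries $f_0-\varepsilon f_1$ or $f_1$. The resulting edge weight is $1+\tau-\varepsilon(1-\tau)$ or $1-\tau$, and both are positive. The weight on the edge to a remaining leaf is $1+\tau x_i>0$. Thus the subtable is positive and fits. It follows that $p>0$ and that every proper subtable fits.

*The table is not in the model.* Put $A=1$ and $B=x_i$ at a leaf $X_i$. At a hidden node put
$$A=A_1A_2+\eta B_1B_2,\qquad B=A_1A_2-\eta B_1B_2.$$
At $o$ these functions are $p(1,\cdot)$ and $p(-1,\cdot)$. By induction, $A$ and $B$ are linearly independent, $A>0$ and $|B|\le2A$ at every node, and $B>0$ at hidden nodes. Indeed, at a hidden node both functions lie between $\frac{23}{27}A_1A_2$ and $\frac{31}{27}A_1A_2$.

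We show that the pair $A,B$ is not realizable at any hidden node. Otherwise, take a lowest hidden node $v$ where it is realizable, and a reduced representation there. Since $A+B=2A_1A_2$, the function $A_1$ is a nonnegative combination of the $L_h$.

Suppose some $L_h=\alpha A_1+\beta B_1$ has $\alpha\le0$. If $v_1$ is a leaf, this contradicts the fact that $L_h$ is nonnegative and nonzero. If $v_1$ is hidden, then $\beta>0$, and $B_1=(L_h-\alpha A_1)/\beta$ is also a nonnegative combination of the $L_h$. The pair $A_1,B_1$ would be realizable, contrary to the choice of $v$.

So every $L_h$ has a positive $A_1$-coordinate, and likewise every $R_h$ has a positive $A_2$-coordinate. This contradicts Lemma 2.3(i).

For general $k$ and $d$, use $p^+$, which is outside the model by Lemma 2.1. The block diagonal construction in that lemma carries over both the real representation of $p$ and the nonnegative representations of its subtables. Normalizing completes the proof. □

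The failure of small subtables can be as large as possible in total variation. A *caterpillar* is a trivalent tree whose hidden nodes form a path.

COROLLARY 4.2. *Let $k\ge3$, $r\ge2$ and $\epsilon>0$. On a sufficiently long caterpillar there is a distribution all of whose subtables on at most $r$ variables fit, and whose total variation distance from every distribution in the model is at least $1-\epsilon$.*

PROOF. Let $P$ be the distribution of Theorem 4.1 on the caterpillar with $r+1$ leaves. The model distributions on that tree form a compact set, so $\sum_x\sqrt{P(x)Q(x)}\le\kappa<1$ for all of them.

Place $b$ independent copies of $P$ on consecutive blocks of leaves of a longer caterpillar. The blocks span disjoint subtrees. A subtable on at most $r$ variables is a product of proper subtables of the blocks, and therefore fits.

For any model distribution $Q$ on the long caterpillar, the conditional law of a block given the earlier blocks belongs to the model on the short caterpillar. Summing over the blocks from last to first gives $\sum\sqrt{P^{\otimes b}Q}\le\kappa^b$. The total variation distance is therefore at least $1-\kappa^b$. □

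**5. Limits of diagnostics based on moments.** An inequality of high degree may still have a short formula, as the example in Section 3.1 shows. The next result shows that, unless $\mathrm P=\mathrm{NP}$, there is no complete moment criterion of any form that can be evaluated in polynomial time. For binary variables, the margins of order at most five are equivalent to the moments of order at most five.

THEOREM 5.1. *Fix $k\ge3$. Given a trivalent tree $\mathcal T$ and rational marginal tables for all sets of at most five manifest variables, it is NP-hard to decide whether some distribution in $\mathcal M_k(\mathcal T)$ has these margins. This remains true when the tables are known to be the margins of a distribution that satisfies all equality constraints of the model.*

We reduce from the partition problem, which asks whether positive integers $a_1,\dots,a_m$ can be split into two sets with equal sums. This problem is NP-complete [Karp (1972)]. Put
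$$w_j=1+a_j,\qquad K=\max_jw_j,\qquad\Lambda=m+\tfrac12\sum_ja_j.$$

For each $j$ form a *block*, consisting of a hidden node whose children are a cherry and a leaf $Z_j$. Let $E_1,E_2,E_3$ be the indicators of three of the four configurations of the cherry. Property (E) is then immediate. Define $O_\ell$ on the block by (2.3), with $I=[-K,K]$ and
$$\mu_1=(1,-1,1),\qquad\mu_2=(1,1,1),\qquad\mu_3=(1,0,w_j).$$

Join the blocks by any rooted binary tree and attach $X_0$ at the top. At each joining node define, in terms of the functions at its two children,
$$O_1=O_1^{(1)}O_1^{(2)},\qquad O_z=O_z^{(1)}O_1^{(2)}+O_1^{(1)}O_z^{(2)},$$
and extend linearly in $\ell$. Finally let
$$p(x_0,\cdot)=O_{\Lambda+x_0z}.\tag{5.1}$$
On each block $|O_z|\le O_1$ entrywise. Hence $|O_z|\le mO_1$ at $o$, and $p$ is a nonzero nonnegative table.

LEMMA 5.2. *The table (5.1) belongs to $\mathcal M_3(\mathcal T)$ if and only if there are intervals $J_j\in\{[-1,w_j],[-w_j,1]\}$ with $J_1+\dots+J_m\subseteq[-\Lambda,\Lambda]$. This holds for every value $\Lambda>m$.*

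LEMMA 5.3. *If $q\in\mathcal M_3(\mathcal T)$ has the same margins of order at most five as the table $p$ in (5.1), then $q=p$.*

Both lemmas are proved in the Appendix.

PROOF OF THEOREM 5.1. Let $A$ be the set of $j$ with $J_j=[-1,w_j]$. The inclusion in Lemma 5.2 says that
$$m+\sum_{j\in A}a_j\le\Lambda\qquad\text{and}\qquad m+\sum_{j\notin A}a_j\le\Lambda,$$
that is, that $A$ solves the partition problem. The recursion computes the total mass of $p$ and its margins of order at most five in polynomial time. With Lemma 5.3 this gives the reduction for $k=3$ and $d=2$.

In general, use the margins of $p^+$. If a nonnegative table has these margins, its two-way margins force it to be of the form $q^+$, and $q$ has the same margins as $p$ up to order five. Lemma 2.1 then applies.

Finally, $p^+$ is affine in $\Lambda$ and belongs to the model for all large $\Lambda$. It therefore satisfies the equality constraints for every $\Lambda$. □

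**6. Discussion.** The inequality constraints of a binary hidden tree have low degree and involve few variables. With a third hidden state both properties are lost, on every sufficiently large trivalent tree. Checks on triples and quadruples remain valid ways of rejecting a nonbinary model, but they cannot be completed to a characterization by adding further checks of bounded size.

Some limits of these results should be noted. For $k>3$ the examples contain structural zeros and need at least $k-1$ manifest values. The constants in the two exponents of Theorem 3.3 are far apart. Theorem 5.1 concerns exact compatibility and uses numbers with many digits, so it does not exclude efficient approximate tests. Corollary 4.2 does exclude consistent tests that only check whether each small subtable fits. It would be useful to know how high the degree must be to describe a set lying between the model and its $\epsilon$-neighborhood in total variation.

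## APPENDIX

**A. Remaining proofs.**

PROOF OF LEMMA 3.2. At $u$ put
$$E_1=(F_0+\lambda_0G_0)e_-,\qquad E_2=G_0e_-,\qquad E_3=G_0e_+.$$
These three products are linearly independent and form a realizable family. To verify the rest of (E), take a realizable family with the same span, and a member $c_1E_1+c_2E_2+c_3E_3$. Nonnegativity gives $c_3\ge0$. It also gives $c_1\ge0$, because $(G_0,F_0)$ is pinned.

The slices of the family at $v_0$ are realizable. They include a positive multiple of $G_0$, since some member has $c_3>0$. Hence $\varphi_0$ is nonnegative on the slice $c_1(F_0+\lambda_0G_0)+c_2G_0$, which says that $c_2\ge0$. This proves (E).

Put $\delta=s-\lambda_0$. Use (2.3) with $I=[-2,6]$ and
$$\mu_1=(1,0,1),\qquad\mu_2=(\delta,0,\delta+1),\qquad\mu_3=(1,1,2),$$
and set $G=O_1$ and $F=O_{-z}$. The $\mu_i$ are linearly independent. Since $\lambda_0\mu_1+\mu_2=(s,0,s+1)$, the number $\lambda_0$ cancels from (2.3). Thus $(G,F)$ is polynomial in $(G_0,F_0,s)$.

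Now assume (3.2), so that $\delta=\rho(\lambda)>0$, and put
$$w=1+\frac1\delta=\frac{\lambda(\lambda-1)}{\lambda-2}>6.$$
The polynomial $Q(c)=c^2-(w+1)c+2w$ has the roots $\lambda$ and $2w/\lambda$. The second root is less than $3$.

For (a), take the points $a=-w/\lambda$, $b=\lambda/w$ and $c=\lambda$. They satisfy $-2<a<0<b<1<c<6$ and
$$-ab=1,\qquad-ac=w,\qquad b+c-bc=2.$$
So $\mu_1$, $\mu_2/\delta$ and $\mu_3$ are represented by probability measures on $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$, respectively. Lemma 2.4 with $\mathcal L=\{1,\lambda-z\}$ gives (a).

For (b), note that $\varphi(O_\ell)=\ell(\lambda)$. Consider a realizable family $(O_\ell)$ containing $O_1$. If every $\ell$ is constant there is nothing to prove. Otherwise Lemma 2.4 supplies three points $a<b<c$ in $[-2,6]$, distinct because the $\mu_i$ are independent.

On these points $(z-a)(z-b)\ge0$, $(z-a)(z-c)\le0$ and $(z-b)(z-c)\ge0$. Applying $\mu_1$, $\mu_2$ and $\mu_3$, respectively, gives
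$$1+ab\ge0,\qquad w+ac\le0,\qquad2-c+b(c-1)\ge0.$$
The second inequality gives $a<0$ and $c\ge w/|a|>3$. The first then gives $b\le1/|a|\le c/w$. Substituting in the third gives $Q(c)\ge0$, and so $c\ge\lambda$. Each $\ell$ is nonnegative at $a$ and at $c$, and $a<\lambda\le c$. Hence $\ell(\lambda)\ge0$. □

PROOF OF THE UPPER BOUND IN THEOREM 3.3. We use the following result of Basu, Pollack and Roy (1996). A formula with one block of $N$ existentially quantified real variables, whose polynomials have degree at most three, is equivalent to a quantifier-free formula whose polynomials have degree $2^{O(N)}$. This degree bound does not depend on the number of polynomials or of free variables. We express membership by such formulas with $N=O(k^3n)$, using the standard subspace certificate for the equivalence of weighted automata.

For $v\neq X_0$, write $p$ as a matrix $p_v$ whose rows are indexed by the configurations $y$ of $Y_v$. Choose a list of $k$ columns of $p_v$, with repetitions allowed. The list at $o$ must include every value of $X_0$. Let $f_v(y)\in\mathbb R^k$ consist of the entries of row $y$ in the chosen columns.

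Nonnegative matrices $\psi_v$ with $k$ rows define vectors $g_v(y)\in\mathbb R^k$ as follows. At a leaf, $g_v(y)$ is column $y$ of $\psi_v$. At a hidden node,
$$g_v(y_1,y_2)=\psi_v\bigl(g_{v_1}(y_1)\circ g_{v_2}(y_2)\bigr),$$
where $\circ$ is the entrywise product. By (2.1), $p$ is in the model if and only if $f_o=g_o$ for some choice of the $\psi_v$.

Consider the following conditions on nonnegative matrices $\psi_v$, bilinear maps $B_v:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$, and real $2k\times2k$ matrices $W_v$.

1. At each hidden node, $f_v(y_1,y_2)=B_v(f_{v_1}(y_1),f_{v_2}(y_2))$ for all $y_1,y_2$.
2. At each leaf other than $X_0$, every vector $(f_v(y),g_v(y))$ lies in the column space of $W_v$.
3. At each hidden node, for all columns $(f',g')$ of $W_{v_1}$ and $(f'',g'')$ of $W_{v_2}$, the vector $(B_v(f',f''),\psi_v(g'\circ g''))$ lies in the column space of $W_v$.
4. Every column of $W_o$ has two equal halves.

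By bilinearity and induction, these conditions put every $(f_v(y),g_v(y))$ in the column space of $W_v$. They therefore imply $f_o=g_o$.

Conversely, let $p$ be in the model. Each $p_v$ has rank at most $k$, so we may choose lists that span the column spaces. Each column of $p_v$ lies in the tensor product of the column spaces of $p_{v_1}$ and $p_{v_2}$, which gives $B_v$. For $W_v$ take any matrix whose column space is the span of all the vectors $(f_v(y),g_v(y))$. The four conditions then hold.

With the coefficients of the linear combinations in conditions 2 and 3 as further unknowns, there are $O(k^3n)$ unknowns and all equations have degree at most three. Eliminate the unknowns and take the union over the finitely many choices of lists. Restricting to total mass one and homogenizing gives the required description. □

PROOF OF THEOREM 3.4. We define functions $P,N$ at each node other than $X_0$. At a leaf let $P=e_-$ and $N=e_+$. At a cherry let
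$$P=A_1A_2,\qquad N=A_1A_2+B_1B_2,$$
where $A_i,B_i$ are arbitrary functions at the two leaves. At any other hidden node let
$$P=\alpha P_1P_2+\beta P_1N_2+\gamma N_1P_2,\qquad N=(\xi N_1+\xi'P_1)(\zeta N_2+\zeta'P_2),\tag{A.1}$$
with separate coefficients at each node. Using the functions at $o$, put
$$p(-1,\cdot)=\kappa_1P+\kappa_2N,\qquad p(1,\cdot)=\kappa_3P+tN.$$
Write this table as $p(\omega,t)$, where $\omega$ lists all parameters except $t$. Call $\omega$ *admissible* if all scalar coefficients are positive and, at each cherry, $A_i>|B_i|$ and $B_i$ takes both signs. The admissible parameters form a nonempty open set.

*Membership.* Let $\omega$ be admissible. Then $P,N$ are linearly independent, and are strictly positive at hidden nodes. So $p(\omega,t)>0$ for $t$ near zero.

The pair $P,N$ is realizable. At a cherry use the products $A_1A_2$ and $(A_1\pm B_1)(A_2\pm B_2)$, with equal signs. In (A.1) use $P_1(\alpha P_2+\beta N_2)$, $N_1P_2$ and $N$. Only nonnegative combinations of two functions pass along each edge, so $p(\omega,t)\in\mathcal M^*(\mathcal T)$ for $t\ge0$.

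The $N$-coordinate does not take both signs on any realizable family in $\operatorname{span}(P,N)$. This is clear at a leaf, and it is Lemma 2.3(ii) at a cherry. At other nodes it follows by induction from Lemma 2.2, because the coordinate is $1/(\xi\zeta)$ times the tensor product of the coordinates at the children. Hence for $t<0$ the table is not in $\mathcal M_3(\mathcal T)$, which contains $\mathcal M^*(\mathcal T)$.

*Density.* An open set of parameters maps into $\mathcal M^*(\mathcal T)$, so the whole family lies in $V$. In the other direction, every table in $\mathcal M^*(\mathcal T)$ is obtained by choosing, at each hidden node, two bilinear combinations of the pairs of functions at its children. For generic complex coefficients these span a plane of $2\times2$ arrays that is itself spanned by two products. Such a plane has a basis $P,N$ of the stated form. The family is therefore Zariski dense in $V$. Consequently the image of any nonempty open set of real parameters has dimension $\dim V$.

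*Degree.* For a set $\sigma$ of cherries, interchange $A_i$ and $B_i$ at the cherries in $\sigma$. At such a cherry, $N$ is unchanged and $P$ is replaced by $N-P$. Put $u^\sigma=1$ at the cherries in $\sigma$, and $u^\sigma=0$ at the other cherries and at the leaves. At the remaining nodes put
$$u^\sigma=\frac{\alpha u_1^\sigma u_2^\sigma+\beta u_1^\sigma+\gamma u_2^\sigma}{(\xi+\xi'u_1^\sigma)(\zeta+\zeta'u_2^\sigma)}.$$

In the bases $(P_i-u_i^\sigma N_i,\,N_i)$ at the children, the function $P-u^\sigma N$ has no $N_1N_2$ term, and $N$ is still a product. So these two functions again have the form (A.1). It follows that, for generic $\omega$,
$$p(\omega,-\kappa_3u_o^\sigma)=p(\omega^\sigma,0)$$
for some parameter vector $\omega^\sigma$. The $2^c$ rational functions $u_o^\sigma$ are distinct. To see this, set $\xi=\zeta=1$ and $\xi'=\zeta'=\alpha=0$ at every node, and take the coefficients $\beta,\gamma$ generic.

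Now let $f$ have degree less than $2^c$, and suppose $f(p(\omega,0))=0$ for all $\omega$. For generic $\omega$, the polynomial $t\mapsto f(p(\omega,t))$ has the $2^c$ distinct roots $-\kappa_3u_o^\sigma$. So $f$ vanishes on the whole family.

We can therefore choose an admissible $\omega$ such that each polynomial in the description of $\mathcal S$ either vanishes on the whole family or is nonzero at $p(\omega,0)$. Membership in $\mathcal S$ is constant in a neighborhood of $(\omega,0)$, while membership in $\mathcal M^*(\mathcal T)$ depends on the sign of $t$. The two disagree on a nonempty open set of parameters, whose image consists of positive tables and has dimension $\dim V$. □

PROOF OF LEMMA 5.2. We prove the following statement at the top of each block and at each joining node. A family $(O_\ell)$ containing $O_1$ is realizable if and only if, for some choice of the intervals $J_j$ of the blocks below, every $\ell$ is nonnegative on their sum. The lemma follows because $O_1$ is a positive combination of $O_{\Lambda+z}$ and $O_{\Lambda-z}$.

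For a block we apply Lemma 2.4. The functionals $\mu_1$ and $\mu_2$ have variance zero, so two of the three points must be $-1$ and $1$. The third point $c$ satisfies $|c|>1$, since $\mu_3(z^2)=w_j>1$. If $c>1$, then
$$0\ge\mu_3\bigl((z+1)(z-c)\bigr)=w_j-c,$$
so every $\ell$ is nonnegative on $[-1,w_j]$. If $c<-1$ we obtain $[-w_j,1]$ in the same way. Conversely, $\mu_3$ is represented by a probability measure on $\{-1,w_j\}$, and also by one on $\{-w_j,1\}$. In particular $O_1$ is realizable, which covers families in which every $\ell$ is constant.

At a joining node, take a reduced representation. By Lemma 2.2 its factors have the form $L_h=O^{(1)}_{\ell_h}$ and $R_h=O^{(2)}_{\ell'_h}$, and taking slices lets us adjoin $O_1^{(1)}$ and $O_1^{(2)}$. By induction the $\ell_h$ are nonnegative on a sum of intervals $J^{(1)}$, and the $\ell_h'$ on a sum $J^{(2)}$. Comparing coefficients in (2.2) gives
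$$\ell(z_1+z_2)=\sum_hc_{\ell h}\,\ell_h(z_1)\,\ell_h'(z_2).$$
Thus every $\ell$ is nonnegative on $J^{(1)}+J^{(2)}$.

Conversely, let $J^{(i)}=[\alpha_i,\beta_i]$, and put $P_i=O^{(i)}_{z-\alpha_i}$ and $Q_i=O^{(i)}_{\beta_i-z}$. The pair $P_i,Q_i$ is realizable by induction, and $O_1^{(i)}=(P_i+Q_i)/(\beta_i-\alpha_i)$. The cone of functions $O_\ell$ with $\ell\geq0$ on $J^{(1)}+J^{(2)}$ is generated by
$$P_1O_1^{(2)}+O_1^{(1)}P_2=P_1R+\gamma Q_1P_2,\qquad Q_1O_1^{(2)}+O_1^{(1)}Q_2=LQ_2+\gamma'Q_1P_2.$$
Here $\gamma,\gamma'>0$, $L$ is a nonnegative combination of $P_1,Q_1$, and $R$ is a nonnegative combination of $P_2,Q_2$. The three products $P_1R$, $LQ_2$ and $Q_1P_2$ therefore realize both generators. □

PROOF OF LEMMA 5.3. We show by induction that $p$ and $q$ have the same margin on $Y_v\cup S$ for every set $S$ of at most two manifest variables outside $Y_v$. At the top of a block this is the hypothesis, since $|Y_v|=3$. At $o$, with $S=\{X_0\}$, it is the conclusion.

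Let $v$ be a joining node and let $U_i=\operatorname{span}(O_1^{(i)},O_z^{(i)})$. Choose block leaves $Z$ below $v_1$ and $Z'$ below $v_2$, both among the $Z_j$. On block $j$, the margins of $O_1$ and $O_z$ on $Z_j$ are the functions $3K$ and $(2+w_j)Z_j$. In particular $O_z$ has total mass zero. Hence marginalization to $Z$ is injective on $U_1$, and marginalization to $Z'$ is injective on $U_2$. Moreover, the margin of $p$ on $(X_0,Z,Z')$ is proportional to
$$1+X_0(\gamma Z+\gamma'Z'),\qquad\gamma,\gamma'>0.$$

Under this distribution $Z$ and $Z'$ are uncorrelated, but each is correlated with $X_0$. In a mixture of two product distributions the covariances factor as $\operatorname{Var}(H)\eta_i\eta_j$ [Settimi and Smith (2000)]. So this margin is not a sum of two nonnegative products.

Write $q=\sum_{h=1}^3C_hL_hR_h$ according to the state of $v$, where $C_h$ is a nonnegative function of the variables outside $Y_v$. The margins of the three functions $C_hR_h$ on $(X_0,Z')$ are linearly independent. Otherwise the argument of Lemma 2.2 would write the margin on $(X_0,Z,Z')$ as a sum of two nonnegative products.

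Thus each $L_h$ is a linear combination of slices of the margin of $q$ on $Y_{v_1}\cup\{X_0,Z'\}$. By induction this is also the margin of $p$, so $L_h\in U_1$. Likewise $R_h\in U_2$.

For each value of the variables in $S$, the margins of both $p$ and $q$ on $Y_v\cup S$ now lie in $U_1\otimes U_2$. They are therefore determined by the margins on $\{Z,Z'\}\cup S$, which agree by hypothesis. □
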